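# Rare Taxa and the Blessing of Dimensionality in Compositional Differential Network Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract:** A sparse differential network can be estimated from compositional data up to an identification error of order $p^{-1/2}$, where $p$ is the number of taxa analyzed. In sequencing studies, however, most taxa are too rare to analyze and are deleted. We ask whether these taxa can reduce the identification error. Under a logistic normal multinomial model with arbitrarily uneven abundances, we show that the minimax rate for two comparable groups of $n$ specimens is $(\log p/n)^{1/2}+K^{-1/2}$, where $K$ is the expected number of distinct taxa detected in $n/\log p$ specimens. A taxon seen once in those specimens therefore counts as much, up to a constant, as a taxon measured exactly. A linear program attains this rate without knowing the abundances, and without sparsity or coherence conditions on the individual networks. In contrast, no method that uses only the composition of the retained taxa can improve on $p^{-1/2}$.

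*Key words and phrases:* Compositional data, Differential network, Minimax rate, Prevalence filtering, Species accumulation curve

## 1. Introduction

A microbiome sequencing experiment assigns a limited number of reads to a large number of taxa. The reads carry information about relative abundances, whereas interaction networks are usually defined through the latent absolute abundances, called the *basis* (Aitchison, 1982). The reads are also spread very unevenly. A few taxa occur in nearly every specimen, and many occur only a handful of times in an entire study.

Ma et al. (2026) studied the difference $\mathbf\Delta_0$ between the log-basis precision matrices of two groups. From exactly observed $p$-part compositions, their DNA-Coda estimator recovers a sparse $\mathbf\Delta_0$ with error of order

$$(\log p/n)^{1/2}+p^{-1/2},\tag{1.1}$$

with no sparsity assumption on either precision matrix. The second term is an identification error, and its decay is known as the *blessing of dimensionality*.

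The bound (1.1) favors using many taxa, but log-ratios cannot be computed from zero counts. In their application, Ma et al. (2026) follow common practice and keep only the 62 genera present in at least 10% of each group. What, then, is the dimension that confers the blessing? It could be the number of taxa in the community, the number that pass the filter, or something in between.

We show that it is the observed species richness. The rare taxa cannot be placed in the network, but together they form an accurate reference for the taxa that can. Our contributions are the following.

1. **An estimator that uses the deleted taxa.** We weight each taxon by the reciprocal of one plus its count in a pilot sample, and insert the weighted total into an exact estimating equation. The term $p^{-1/2}$ in (1.1) is replaced by $K^{-1/2}$, where $K$ is a value of the species accumulation curve. Unlike $p$, this quantity grows with the number of specimens. We also dispense with the coherence condition of Ma et al. (2026).

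2. **A matching lower bound.** For every admissible abundance profile, no estimator based on the full count table has a better rate. Estimators based on the retained composition cannot improve on $p^{-1/2}$, even when that composition is observed exactly.

3. **Unequal groups.** If the smaller group has at most $p^2\log p$ specimens, the identification term in the minimax rate depends only on the richer group.

### 1.1 Related Work

The closest work is Ma et al. (2026), which builds on the direct differential estimator of Zhao et al. (2014) and its compositional adaptation by He and Deng (2019). The blessing of dimensionality was established for covariance matrices by Cao et al. (2019) and for precision matrices by Zhang et al. (2025). The latter paper also treats sampling zeros, through a perturbation analysis of estimated compositions. In these results, the dimension is the number of components in the network. To our knowledge, no earlier result measures the contribution of taxa that are too rare for their proportions to be estimated.

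Our sampling model is the logistic normal multinomial model (Xia et al., 2013). Recovering a latent covariance from logarithms of count moments goes back to Aitchison and Ho (1989). Xiao et al. (2021) use this device for sparse networks, assuming known specimen scales and bounded means, which excludes both closure and rare taxa. Reference sets are familiar in differential abundance testing (Brill et al., 2022). Cougoul et al. (2019) study the difficulty of detecting associations that involve rare taxa, which we do not attempt.

We also use several standard tools: shifted counts in denominators (Bailey, 1951), medians over independent blocks (Nemirovsky and Yudin, 1983), the cone argument of Bickel et al. (2009), and a self-tuned program in the spirit of Gautier and Tsybakov (2011). For accumulation curves, see Gnedin et al. (2007).

### 1.2 Organization of the Article

Section 2 sets out the model and the estimator. Section 3 states the upper and lower bounds, and Section 4 evaluates them for three types of community. Section 5 discusses limitations. All proofs appear in the Supplementary Material that follows it.

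## 2. Differential Network Analysis for Read Counts

**Notations:** For a vector or matrix, $|\cdot|_0$, $|\cdot|_1$, $|\cdot|_2$ and $|\cdot|_\infty$ act entrywise. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. We write $\mathbf e_j$ for a coordinate vector, $\mathbf 1_J$ for the indicator vector of a set $J$, and $(x)_k=x(x-1)\cdots(x-k+1)$. Let $\mathbf\Pi=p^{-1}\mathbf 1_p\mathbf 1_p^T$ and $\mathbf G=\mathbf I_p-\mathbf\Pi$. The two groups are indexed by $g\in\{X,Y\}$, and we omit $g$ when discussing one group.

### 2.1 Richness and an Exact Estimating Equation

The community has $D$ taxa. In group $g$ we observe $n_g$ independent copies of a count vector $\mathbf Q$, generated by

$$\mathbf T\sim N_D(\boldsymbol\mu_g,\mathbf\Sigma_g),\qquad P_j=\frac{e^{T_j}}{\sum_l e^{T_l}},\qquad \mathbf Q\mid\mathbf T\sim\operatorname{Multinomial}(N,\mathbf P).$$

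The groups are independent, and $N$ is the sequencing depth. The unknown *abundance profile* $\boldsymbol\pi$ is given by $\pi_j=e^{\mu_j}/\sum_l e^{\mu_l}$.

The first $p\le D$ taxa are retained as nodes of the network, and we treat this set as fixed. Let $\mathbf\Sigma_{g,0}$ be the leading $p\times p$ block of $\mathbf\Sigma_g$. The target is the basis differential network

$$\mathbf\Delta_0=\mathbf\Sigma_{Y,0}^{-1}-\mathbf\Sigma_{X,0}^{-1}.$$

If $\mathbf\Sigma_Y^{-1}-\mathbf\Sigma_X^{-1}$ vanishes outside its leading block, the Schur complement formula shows that $\mathbf\Delta_0$ equals that block. We do not need this property.

Define

$$\mathcal K_{\boldsymbol\pi}(t)=\sum_{j=1}^D\min(1,t\pi_j),\qquad K_g=\mathcal K_{\boldsymbol\pi_g}\!\left(\frac{n_gN}{\log p}\right).$$

Up to constants, $\mathcal K_{\boldsymbol\pi}$ is the species accumulation curve.

**Proposition 1.** *If the eigenvalues of $\mathbf\Sigma$ are at most $R$, the expected number of taxa with at least one read in $m$ specimens lies between $\frac12e^{-R}\mathcal K_{\boldsymbol\pi}(mN)$ and $e^R\mathcal K_{\boldsymbol\pi}(mN)$.*

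Let $\mathbf\Sigma_{g,c}=\mathbf G\mathbf\Sigma_{g,0}\mathbf G$ be the centered log-ratio covariance of the retained taxa. We also use the matrix $\mathbf\Gamma_g=\mathbf G\mathbf\Sigma_{g,0}$, which is centered on one side only. Since $\mathbf\Sigma_{X,0}\mathbf\Delta_0\mathbf\Sigma_{Y,0}=\mathbf\Sigma_{X,0}-\mathbf\Sigma_{Y,0}$, we have

$$\mathbf\Gamma_X\mathbf\Delta_0\mathbf\Gamma_Y^T=\mathbf\Sigma_{X,c}-\mathbf\Sigma_{Y,c}.\tag{2.1}$$

DNA-Coda uses (2.1) with $\mathbf\Sigma_{g,c}$ in place of $\mathbf\Gamma_g$, and this substitution causes its identification error. We use the rare taxa to approximate $\mathbf\Gamma_g$ more closely.

For a nonzero weight vector $\mathbf w\in[0,\infty)^D$ and $i,j\le p$, put

$$M_i(\mathbf w)=E\left(\frac{P_i\,\mathbf w^T\mathbf P}{P_1^2}\right),\qquad F_{ij}(\mathbf w)=\log\frac{M_i(\mathbf e_j)\,M_1(\mathbf w)}{M_1(\mathbf e_j)\,M_i(\mathbf w)}.\tag{2.2}$$

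**Proposition 2.** *Suppose that the eigenvalues of $\mathbf\Sigma=(\sigma_{ij})$ are at most $R$. Then $\mathbf G\mathbf F(\mathbf w)\mathbf G=\mathbf\Sigma_c$ and, for a constant $C$ depending only on $R$,*

$$\max_{i,j\le p}\big|F_{ij}(\mathbf w)-(\sigma_{ij}-\sigma_{1j})\big|\le C\,\frac{(\sum_r w_r^2\pi_r^2)^{1/2}}{\sum_r w_r\pi_r}.$$

Multiplying the matrix $(\sigma_{ij}-\sigma_{1j})$ on the left by $\mathbf G$ gives $\mathbf\Gamma$. Thus $\mathbf G\mathbf F(\mathbf w)$ is close to $\mathbf\Gamma$ whenever the products $w_r\pi_r$ are spread over many taxa. The rare taxa enter $M_i(\mathbf w)$ linearly, so their zero counts cause no difficulty.

### 2.2 Reference Weights and Estimation

With $\widetilde{\mathbf Q}=\mathbf Q+2\mathbf e_1$, the statistic

$$U_i(\mathbf w)=\frac{\widetilde Q_i\,(\mathbf w^T\widetilde{\mathbf Q}-w_i)}{\widetilde Q_1(\widetilde Q_1-1)}$$

is nearly unbiased for $M_i(\mathbf w)$ when taxon 1 is abundant. Suppose that it is averaged over $m$ specimens, and let $\lambda_r=mN\pi_r$. The squared bias in Proposition 2 and the counting noise of the reference (Lemma A2) together are of order at most

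$$\rho(\mathbf w)^2=\frac{\sum_r w_r^2\lambda_r(1+\lambda_r)}{(\sum_r w_r\lambda_r)^2}.\tag{2.3}$$

By the Cauchy–Schwarz inequality, (2.3) is minimized by $w_r=1/(1+\lambda_r)$. The minimum is $\{\sum_r\lambda_r/(1+\lambda_r)\}^{-1}$, which is of order $1/\mathcal K_{\boldsymbol\pi}(mN)$. We estimate these weights from pilot counts.

Fix $\xi>0$, and let $B=\lceil8(2+\xi)\log p\rceil$ and $m=\lfloor n/(2B)\rfloor$. In each group, form $B$ disjoint blocks of $2m$ specimens and proceed as follows.

1. In each block, let $S_r$ be the total count of taxon $r$ in the first $m$ specimens, and set $\widehat w_r=1/(1+S_r)$.
2. In each block, estimate $F_{ij}(\widehat{\mathbf w})$ and $F_{ij}(\mathbf e_1)$ by replacing every $M$ in (2.2) with the average of the corresponding $U$ over the last $m$ specimens. Set an estimate to zero if one of its four averages is zero.
3. Take entrywise medians over the blocks to obtain $\widehat{\mathbf F}$ and $\widehat{\mathbf F}_1$, respectively. Set $\widehat{\mathbf\Gamma}=\mathbf G\widehat{\mathbf F}$ and $\widehat{\mathbf\Sigma}_c=\mathbf G\widehat{\mathbf F}_1\mathbf G$.

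Taxa with no reads do not enter the calculation, so $D$ need not be known.

For a constant $\tau>0$, let $\mathcal L(\mathbf A_1,\mathbf A_2,\mathbf H)$ denote any solution of the linear program

$$\min_{\mathbf\Delta\in\mathbb R^{p\times p}}\ |\mathbf\Delta|_1+\tau\,|\mathbf A_1\mathbf\Delta\mathbf A_2^T-\mathbf H|_\infty.$$

With $\widehat{\mathbf H}=\widehat{\mathbf\Sigma}_{X,c}-\widehat{\mathbf\Sigma}_{Y,c}$, our estimator is

$$\widehat{\mathbf\Delta}=\mathcal L(\widehat{\mathbf\Gamma}_X,\widehat{\mathbf\Gamma}_Y,\widehat{\mathbf H}).$$

When group $X$ is much richer than group $Y$, its reference can serve both groups. In that case we compute

$$\widehat{\mathbf\Theta}=\mathcal L(\widehat{\mathbf\Gamma}_X,\widehat{\mathbf\Gamma}_X,\widehat{\mathbf H}),\qquad \widetilde{\mathbf\Gamma}_Y=\widehat{\mathbf\Gamma}_X-\widehat{\mathbf\Gamma}_X\widehat{\mathbf\Theta}\big(\widehat{\mathbf\Gamma}_X+\mathbf\Pi\widehat{\mathbf\Gamma}_X^T\big),$$

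and use $\widetilde{\mathbf\Delta}=\mathcal L(\widehat{\mathbf\Gamma}_X,\widetilde{\mathbf\Gamma}_Y,\widehat{\mathbf H})$. Either estimator can be symmetrized without increasing its error.

## 3. Theoretical Properties

Fix $R>1$, an integer $s\ge4$, $\nu\in(0,1]$ and $\tau\ge36R^2s^2$. From now on, $C$ and $c$ are positive constants that depend only on $(R,s,\nu,\xi,\tau)$ and may change between occurrences. Write $n_{\min}=\min(n_X,n_Y)$, $K_{\min}=\min(K_X,K_Y)$ and $K_{\max}=\max(K_X,K_Y)$.

**Assumption 1.** The eigenvalues of $\mathbf\Sigma_X$ and $\mathbf\Sigma_Y$ lie in $[1/R,R]$, and $|\mathbf\Delta_0|_0\le s$. We denote this class of pairs by $\mathcal U$.

**Assumption 2.** In both groups, $N\pi_{g,j}\ge\nu$ for all $j\le p$.

**Assumption 3.** In both groups, $N\pi_{g,1}\ge2(\log n_g)\exp\{2(R\log n_g)^{1/2}\}$.

**Assumption 4.** For a sufficiently large $C_0=C_0(R,s,\nu,\xi,\tau)$, we have $p\ge C_0$ and $n_{\min}\ge C_0\log p$.

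Assumption 1 consists of the spectral and fixed-sparsity conditions of Ma et al. (2026), with the spectral condition applied to the whole community. Assumption 2 expresses the prevalence filter: by the proof of Proposition 1, it amounts to each retained taxon appearing in a fixed positive fraction of specimens. Assumption 3 concerns a single taxon, and its right side grows more slowly than any power of $n_g$. Assumption 4 allows $p$ to stay fixed. There is no condition on $D$ or on the abundances of the deleted taxa.

The main step is the following bound.

**Lemma 1.** *Under Assumptions 1–4, for each group, with probability at least $1-2p^{-\xi}$,*

$$|\widehat{\mathbf\Gamma}_g-\mathbf\Gamma_g|_\infty\le C\left\{\left(\frac{\log p}{n_g}\right)^{1/2}+\frac1{\sqrt{K_g}}\right\},\qquad |\widehat{\mathbf\Sigma}_{g,c}-\mathbf\Sigma_{g,c}|_\infty\le C\left(\frac{\log p}{n_g}\right)^{1/2}.$$

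Combining Lemma 1 with (2.1) gives the rates of convergence.

**Theorem 1.** *Under Assumptions 1–4, with probability at least $1-4p^{-\xi}$,*

$$|\widehat{\mathbf\Delta}-\mathbf\Delta_0|_1\le C\left\{\left(\frac{\log p}{n_{\min}}\right)^{1/2}+\frac1{\sqrt{K_{\min}}}\right\}.$$

The same bound follows for the Frobenius and entrywise maximum norms. Thresholding $\widehat{\mathbf\Delta}$ at this bound recovers the signed support of $\mathbf\Delta_0$, provided that its nonzero entries exceed twice the bound in magnitude. The constant $\tau$ does not depend on the profiles, so the estimator adapts to the unknown richness.

**Theorem 2.** *Under Assumptions 1–4, with probability at least $1-4p^{-\xi}$,*

$$|\widetilde{\mathbf\Delta}-\mathbf\Delta_0|_1\le C\left\{\left(\frac{\log p}{n_{\min}}\right)^{1/2}+\frac1{\sqrt{K_X}}+\frac1p\right\}.$$

Thus a large or diverse control group can supply the reference for a small or depleted case group.

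The next result gives lower bounds for each fixed pair of profiles. They hold even if the profiles are known.

**Theorem 3.** *Fix $\boldsymbol\mu_X$ and $\boldsymbol\mu_Y$, and suppose that Assumptions 2 and 4 hold.*

*(a) Every estimator $\check{\mathbf\Delta}$ based on the full count tables satisfies*

$$\sup_{\mathcal U}\ \Pr\left[|\check{\mathbf\Delta}-\mathbf\Delta_0|_\infty\ge c\left\{\left(\frac{\log p}{n_{\min}}\right)^{1/2}+\frac1{\sqrt{K_{\max}}}\right\}\right]\ge\frac12.$$

*(b) Every estimator $\check{\mathbf\Delta}$, possibly randomized, based on the exact retained compositions $(P_1,\dots,P_p)/\sum_{j\le p}P_j$ satisfies*

$$\sup_{\mathcal U}\ \Pr\big(|\check{\mathbf\Delta}-\mathbf\Delta_0|_\infty\ge c\,p^{-1/2}\big)\ge\frac12.$$

Part (b) shows that a gain over the identification term in (1.1) must come from the deleted taxa. Together, the three theorems determine the minimax rate in probability.

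**Corollary 1.** *Under Assumptions 1–4, suppose that either $K_X\asymp K_Y$ or $n_{\min}\le p^2\log p$. Then the minimax rate over $\mathcal U$, in each of the norms $|\cdot|_\infty$, $\|\cdot\|_F$ and $|\cdot|_1$, is*

$$\left(\frac{\log p}{n_{\min}}\right)^{1/2}+\frac1{\sqrt{K_{\max}}}.$$

In the first case, the rate is attained by $\widehat{\mathbf\Delta}$. In the second case, $1/p\le(\log p/n_{\min})^{1/2}$, so it is attained by $\widetilde{\mathbf\Delta}$ when $X$ labels the richer group.

The first term is unavoidable even if the bases are observed, as the proof of Theorem 3 shows. In the setting of Corollary 1, counts therefore achieve this oracle rate exactly when $K_{\max}\gtrsim n_{\min}/\log p$. Moreover, $K_g$ depends on $n_g$ and $N$ only through the total number of reads $n_gN$. Spreading a fixed read budget over more specimens reduces the first term and leaves the second unchanged, as long as Assumptions 2 and 3 remain valid.

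## 4. Three Abundance Profiles

Let both groups have the same profile and sample size $n$, and write $t=nN/\log p$. Assumptions 1–4 are in force throughout.

**Scenario 1 (Even tail).** Suppose that the deleted taxa are equally abundant and hold a fixed positive share of the profile. Then $K\asymp\min(D,t)$. All $D$ taxa count toward the blessing once $t\ge D$, although a single specimen may contain a vanishing fraction of them. If instead $D=p$, then $K\asymp p$. In that case the rate (1.1) is minimax optimal and is attainable from counts.

**Scenario 2 (Power-law tail).** Let $\pi_j\propto j^{-a}$, with $a>1$ fixed and $D\ge t^{1/a}$. The filter in Assumption 2 retains $p\asymp N^{1/a}$ taxa, whereas $K\asymp t^{1/a}$. The minimax rate is

$$\left(\frac{\log p}{n}\right)^{1/2}+\left(\frac{\log p}{nN}\right)^{1/(2a)}.$$

Any method based on the retained composition has worst-case error at least of order $N^{-1/(2a)}$. Such a method needs depth $N\gtrsim(n/\log p)^a$ to reach the oracle rate, while $\widehat{\mathbf\Delta}$ needs only $N\gtrsim(n/\log p)^{a-1}$. For example, when $a=2$ and $N=n$, using the rare taxa improves the error from order $n^{-1/4}$ to order $(\log n/n)^{1/2}$.

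**Scenario 3 (Geometric tail).** Let $\pi_j\propto e^{-j}$ and $D\ge\log t$. Then $K\asymp\log t$. Every estimator has worst-case error at least of order $\{\log(nN)\}^{-1/2}$, however large $D$ is. A large number of taxa alone is therefore of little help.

## 5. Discussion

A taxon can serve as a node of the network and as part of the reference that stands in for absolute scale. Our estimator asks a node to appear in a fixed fraction of specimens, but about $\log p$ reads in the whole study suffice for a full contribution to the reference. Prevalence filtering imposes the first requirement on both roles. Our results suggest using the filter to choose the nodes and keeping all taxa in the reference.

The results have several limitations. They use a Gaussian log-basis, whereas Ma et al. (2026) need only tail conditions for exactly observed compositions. The spectral bound must also hold for the rare taxa, and it can fail if many of them are sequencing artifacts of one abundant taxon. Our constants grow exponentially with $R$, and we have not studied finite-sample performance. Finally, the upper and lower bounds need not match when the groups differ greatly in richness and $n_{\min}>p^2\log p$.

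## Supplementary Material

### S1. Proofs of Propositions 1 and 2

Write $\boldsymbol\zeta=\mathbf T-\boldsymbol\mu$.

**Lemma A1.** *If the eigenvalues of $\mathbf\Sigma$ are at most $R$, then $E(\pi_j/P_j)^k\le e^{Rk^2}$ for all $j\le D$ and all real $k$ with $|k|\ge1$.*

*Proof.* We have $\pi_j/P_j=\sum_l\pi_le^{\zeta_l-\zeta_j}$ and $\operatorname{Var}(\zeta_l-\zeta_j)\le2R$. The function $x^k$ is convex on $(0,\infty)$, so $E(\pi_j/P_j)^k\le\sum_l\pi_lEe^{k(\zeta_l-\zeta_j)}\le e^{Rk^2}$. ∎

For $m$ specimens, let $\Lambda_r=N\sum_{l=1}^mP_r^{(l)}$ and $\lambda_r=mN\pi_r$. Lemma A1 and convexity give

$$E\Lambda_r\le e^R\lambda_r,\qquad E\Lambda_r^{-1}\le e^R\lambda_r^{-1},\qquad E\Lambda_r^{-2}\le e^{4R}\lambda_r^{-2}.\tag{S.1}$$

*Proof of Proposition 1.* The probability that taxon $r$ is detected is at most $\min(1,E\Lambda_r)\le e^R\min(1,\lambda_r)$. It is at least

$$E(1-e^{-\Lambda_r})\ge E\frac1{1+\Lambda_r^{-1}}\ge\frac1{1+e^R/\lambda_r}\ge\frac{e^{-R}}2\min(1,\lambda_r).$$

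Summing over $r$ gives the result. ∎

*Proof of Proposition 2.* The normalizing total cancels from $P_iP_r/P_1^2$. The Gaussian moment generating function therefore gives

$$M_i(\mathbf e_r)=a_ia_re^{\sigma_{ir}},\qquad a_r=\frac{\pi_r}{\pi_1}\exp\left(\frac{\sigma_{rr}}2-2\sigma_{r1}+\sigma_{11}\right).$$

Since $|\sigma_{ij}|\le R$, we have $a_r\asymp\pi_r/\pi_1$ and

$$M_i(\mathbf w)\asymp\pi_i\,\mathbf w^T\boldsymbol\pi/\pi_1^2,\tag{S.2}$$

with constants depending only on $R$.

Put $v_r=w_ra_r/\mathbf w^T\mathbf a$ and $b_i=\log\sum_rv_re^{\sigma_{ir}}$. Then

$$F_{ij}(\mathbf w)=\sigma_{ij}-\sigma_{1j}-b_i+b_1.$$

Centering rows and columns removes the last three terms, which proves the first claim.

For the second claim, each row of $\mathbf\Sigma$ has Euclidean norm at most $R$, so

$$|e^{b_i}-1|\le e^R\sum_rv_r|\sigma_{ir}|\le Re^R|\mathbf v|_2.$$

As $e^{b_i}\ge e^{-R}$, it follows that $|b_i|\le Re^{2R}|\mathbf v|_2$. Finally, $v_r\le Cw_r\pi_r/\mathbf w^T\boldsymbol\pi$. ∎

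### S2. Proof of Lemma 1

We work in one group, under Assumptions 1–4.

**Lemma A2.** *For fixed $\mathbf w$ and $i\le p$, the average $\bar U_i(\mathbf w)$ of $U_i(\mathbf w)$ over $m\le n$ specimens satisfies*

$$E\left\{\frac{\bar U_i(\mathbf w)}{M_i(\mathbf w)}-1\right\}^2\le C\left\{\frac1m+\frac{\sum_rw_r^2\lambda_r}{(\sum_rw_r\lambda_r)^2}\right\}.$$

*Proof.* Given $\mathbf P$, let $\mathbf Q'\sim\operatorname{Multinomial}(N+k,\mathbf P)$. Comparing the two multinomial mass functions shows that, for any function $f$,

$$E\left\{\frac{f(\mathbf Q+k\mathbf e_1)}{(Q_1+k)_k}\,\Big|\,\mathbf P\right\}=\frac{E\{f(\mathbf Q')I(Q_1'\ge k)\mid\mathbf P\}}{(N+k)_k\,P_1^k}.\tag{S.3}$$

*Bias.* Take $k=2$ and $f(\mathbf y)=y_i\{y_r-I(i=r)\}$. Then $f(\mathbf Q')$ counts the ordered pairs of distinct reads labeled $i$ and $r$. Each of the $(N+2)_2$ pairs has these labels with probability $P_iP_r$. The other $N$ reads are independent of the pair and are distributed as $\mathbf Q$. With $\theta=\Pr(Q_1\le1\mid\mathbf P)$, we obtain

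$$(1-\theta)\frac{P_iP_r}{P_1^2}\le E\{U_i(\mathbf e_r)\mid\mathbf P\}\le\frac{P_iP_r}{P_1^2}.$$

Now $\theta\le2E(2^{-Q_1}\mid\mathbf P)\le2e^{-NP_1/2}$, so $\theta\le2/n$ unless $NP_1<2\log n$. By Assumption 3, the latter event implies $\pi_1/P_1>\exp\{2(R\log n)^{1/2}\}$. Markov's inequality and Lemma A1, with exponent $(\log n/R)^{1/2}\ge1$, bound its probability by $1/n$. Hence $E\theta^2\le3/n$.

By linearity in $\mathbf w$, Hölder's inequality, Lemma A1 and (S.2),

$$|EU_i(\mathbf w)-M_i(\mathbf w)|\le Cn^{-1/2}M_i(\mathbf w).\tag{S.4}$$

*Second moment.* Note that $(Q_1+4)_4\le6(Q_1+1)^2(Q_1+2)^2$. Applying (S.3) with $k=4$ gives

$$E\{U_i(\mathbf w)^2\mid\mathbf P\}\le\frac6{(NP_1)^4}E\{Q_i'^2(\mathbf w^T\mathbf Q')^2\mid\mathbf P\}.$$

Put $\mathbf x=(N+4)\mathbf P$. The joint factorial moments of $\mathbf Q'$ are at most those of independent Poisson variables with means $x_r$. The same comparison therefore holds for every polynomial with nonnegative coefficients. Separating the $i$th term of $\mathbf w^T\mathbf Q'$, we get

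$$E\{Q_i'^2(\mathbf w^T\mathbf Q')^2\mid\mathbf P\}\le30w_i^2(x_i+x_i^4)+2(x_i+x_i^2)\Big\{(\mathbf w^T\mathbf x)^2+\sum_rw_r^2x_r\Big\}.$$

After multiplication by $P_1^{-4}$, each term in the expansion is a nonnegative multiple of a product of at most four bounded powers of components of $\mathbf P$. By Hölder's inequality and Lemma A1, its expectation is at most $C$ times its value at $\mathbf P=\boldsymbol\pi$. Since $N\pi_i\ge\nu$,

$$EU_i(\mathbf w)^2\le C\frac{(N\pi_i)^2}{(N\pi_1)^4}\Big\{(N\mathbf w^T\boldsymbol\pi)^2+N\sum_rw_r^2\pi_r\Big\}\le CM_i(\mathbf w)^2\left\{1+\frac{\sum_rw_r^2\pi_r}{N(\mathbf w^T\boldsymbol\pi)^2}\right\}.$$

Dividing by $m$ bounds the variance of $\bar U_i(\mathbf w)$. Together with (S.4), this proves the lemma. ∎

The next lemma shows that the pilot weights nearly minimize (2.3), although most of the $\lambda_r$ cannot be estimated consistently.

**Lemma A3.** *With probability at least $7/8$, $\rho(\widehat{\mathbf w})^2\le C/\mathcal K_{\boldsymbol\pi}(mN)$.*

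*Proof.* Let $k_r=\lambda_r/(1+\lambda_r)$ and $\kappa=\sum_rk_r\ge\mathcal K_{\boldsymbol\pi}(mN)/2$. We have

$$\widehat w_r^2\le\frac2{(S_r+1)(S_r+2)}=2\int_0^1u(1-u)^{S_r}\,du.$$

Given the compositions, $(1-u)^{S_r}$ has mean at most $e^{-u\Lambda_r}$. Thus, by (S.1),

$$E\widehat w_r^2\le\min(1,2E\Lambda_r^{-2})\le C(1+\lambda_r)^{-2}.$$

The numerator of $\rho(\widehat{\mathbf w})^2$ consequently has mean at most $C\kappa$.

For the denominator, the Cauchy–Schwarz inequality gives

$$\sum_r\widehat w_r\lambda_r\ge\frac{\kappa^2}Z,\qquad Z=\sum_r\frac{k_r^2(1+S_r)}{\lambda_r},$$

and $EZ\le e^R\kappa$ by (S.1). By Markov's inequality, the numerator and $Z$ are both at most $C\kappa$ with probability at least $7/8$. On this event, $\rho(\widehat{\mathbf w})^2\le C/\kappa$. ∎

*Proof of Lemma 1.* Put $\varepsilon=(\log p/n)^{1/2}+K^{-1/2}$. We have $m\ge cn/\log p$, and concavity gives $\mathcal K_{\boldsymbol\pi}(mN)\ge cK$. Also $K\ge\nu p$, so $\varepsilon$ can be made as small as needed by the choice of $C_0$.

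Fix a block and an entry $(i,j)$. Condition on the pilot half of the block, and suppose that the event of Lemma A3 holds. By Lemma A2, each of the four averages used to estimate $F_{ij}(\widehat{\mathbf w})$ has mean squared relative error at most $C\varepsilon^2$. For the weight vector $\mathbf e_j$, this uses $\lambda_j\ge m\nu$.

With conditional probability at least $7/8$, all four relative errors are therefore at most $C\varepsilon\le1/2$. The bias in Proposition 2 is at most $C\rho(\widehat{\mathbf w})\le C\varepsilon$. Hence the block estimate is within $C\varepsilon$ of $\sigma_{ij}-\sigma_{1j}$ with probability at least $3/4$. In the same way, the block estimate of $F_{ij}(\mathbf e_1)$ is within $Cm^{-1/2}$ of $F_{ij}(\mathbf e_1)$ with probability at least $3/4$.

The blocks are independent. By Hoeffding's inequality, each median violates its bound with probability at most $e^{-B/8}\le p^{-2-\xi}$. A union bound over the $2p^2$ medians and Proposition 2 complete the proof, because multiplication by $\mathbf G$ at most doubles the entrywise maximum norm. ∎

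### S3. Proofs of Theorems 1 and 2

**Lemma A4.** *Let $\mathbf S_1,\mathbf S_2$ be symmetric $p\times p$ matrices with eigenvalues in $[1/R,R]$. Suppose that $|\mathbf\Theta|_0\le k$, $p\ge144R^4k$ and $\tau\ge36R^2k$. Suppose also that, for some $\eta<1/(108R^3k)$,*

$$|\mathbf A_i-\mathbf G\mathbf S_i|_\infty\le\eta\quad(i=1,2),\qquad|\mathbf H-\mathbf G\mathbf S_1\mathbf\Theta\mathbf S_2\mathbf G|_\infty\le\eta.$$

*Then $|\mathcal L(\mathbf A_1,\mathbf A_2,\mathbf H)-\mathbf\Theta|_1\le3\tau(3R|\mathbf\Theta|_1+1)\eta$.*

*Proof.* Since $|\mathbf G\mathbf S_i|_\infty\le R$, every matrix $\mathbf V$ satisfies

$$|\mathbf A_1\mathbf V\mathbf A_2^T-\mathbf G\mathbf S_1\mathbf V\mathbf S_2\mathbf G|_\infty\le3R\eta|\mathbf V|_1.\tag{S.5}$$

In particular, $r_0=|\mathbf A_1\mathbf\Theta\mathbf A_2^T-\mathbf H|_\infty\le(3R|\mathbf\Theta|_1+1)\eta$.

Now let $\mathbf\Theta+\mathbf V$ be the minimizer, and let $r$ be its residual norm. Let $x$ and $y$ be the $\ell_1$ norms of $\mathbf V$ on and off the support of $\mathbf\Theta$. Optimality gives

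$$y+\tau r\le x+\tau r_0.$$

If $x\le\tau r_0$, then $|\mathbf V|_1\le3\tau r_0$, as required.

Suppose instead that $x>\tau r_0$. Then $\mathbf V\ne\mathbf 0$, and

$$|\mathbf V|_1\le3x\le3\sqrt k\,\|\mathbf V\|_F,\qquad|\mathbf A_1\mathbf V\mathbf A_2^T|_\infty\le r+r_0\le3x/\tau.$$

By (S.5),

$$\langle\mathbf V,\mathbf G\mathbf S_1\mathbf V\mathbf S_2\mathbf G\rangle\le k\left(\frac9\tau+27R\eta\right)\|\mathbf V\|_F^2<\frac{\|\mathbf V\|_F^2}{2R^2}.\tag{S.6}$$

To bound the left side from below, use the inner product $\langle\mathbf V,\mathbf V'\rangle_*=\langle\mathbf V,\mathbf S_1\mathbf V'\mathbf S_2\rangle$. Its norm lies between $R^{-1}\|\cdot\|_F$ and $R\|\cdot\|_F$. We have

$$\|\mathbf V-\mathbf G\mathbf V\mathbf G\|_F\le\|\mathbf\Pi\mathbf V\|_F+\|\mathbf V\mathbf\Pi\|_F\le\frac{2|\mathbf V|_1}{\sqrt p}\le\frac{\|\mathbf V\|_F}{2R^2},$$

so $\|\mathbf V-\mathbf G\mathbf V\mathbf G\|_*\le\|\mathbf V\|_*/2$. The left side of (S.6) equals $\langle\mathbf G\mathbf V\mathbf G,\mathbf V\rangle_*$. It is therefore at least $\|\mathbf V\|_*^2/2\ge\|\mathbf V\|_F^2/(2R^2)$, a contradiction. ∎

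*Proof of Theorem 1.* Work on the events of Lemma 1 for both groups. By (2.1), Lemma A4 applies with $(\mathbf S_1,\mathbf S_2,\mathbf\Theta)=(\mathbf\Sigma_{X,0},\mathbf\Sigma_{Y,0},\mathbf\Delta_0)$, $k=s$ and

$$\eta=C\{(\log p/n_{\min})^{1/2}+K_{\min}^{-1/2}\}.$$

Assumption 4 ensures the conditions on $p$ and $\eta$. Since $|\mathbf\Delta_0|_1\le sR$, the result follows. ∎

*Proof of Theorem 2.* Work on the same events, and put $\varepsilon=(\log p/n_{\min})^{1/2}+K_X^{-1/2}$. Define

$$\mathbf\Theta=\mathbf\Delta_0-\mathbf\Delta_0\mathbf\Sigma_{Y,0}\mathbf\Delta_0=\mathbf\Delta_0\mathbf\Sigma_{Y,0}\mathbf\Sigma_{X,0}^{-1}.$$

The first expression shows that $|\mathbf\Theta|_0\le s^2$. The second then gives $|\mathbf\Theta|_1\le s^2R^3$ and

$$\mathbf\Sigma_{X,0}\mathbf\Theta\mathbf\Sigma_{X,0}=\mathbf\Sigma_{X,0}-\mathbf\Sigma_{Y,0}.$$

Lemma A4, with $\mathbf S_1=\mathbf S_2=\mathbf\Sigma_{X,0}$ and $k=s^2$, yields $|\widehat{\mathbf\Theta}-\mathbf\Theta|_1\le C\varepsilon$. Next,

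$$\mathbf\Gamma_Y=\mathbf\Gamma_X-\mathbf\Gamma_X\mathbf\Theta\mathbf\Sigma_{X,0},\qquad\mathbf\Sigma_{X,0}=\mathbf\Gamma_X+\mathbf\Pi\mathbf\Gamma_X^T+\mathbf\Pi\mathbf\Sigma_{X,0}\mathbf\Pi,$$

where $|\mathbf\Pi\mathbf\Sigma_{X,0}\mathbf\Pi|_\infty\le R/p$. The inequality $|\mathbf A\mathbf V\mathbf A'|_\infty\le|\mathbf A|_\infty|\mathbf V|_1|\mathbf A'|_\infty$ now gives

$$|\widetilde{\mathbf\Gamma}_Y-\mathbf\Gamma_Y|_\infty\le C(\varepsilon+1/p).$$

A second application of Lemma A4, as in the proof of Theorem 1, completes the proof. ∎

### S4. Proof of Theorem 3

We use the following consequence of Fano's inequality (Tsybakov, 2009, Chapter 2). Let $p\ge17$, and let the laws $\mathbb P_2,\dots,\mathbb P_p$ have targets at pairwise distance at least $2\gamma$. Suppose that, for some law $\mathbb P_0$,

$$\max_k\operatorname{KL}(\mathbb P_k\,\|\,\mathbb P_0)\le\tfrac14\log(p-1).\tag{S.7}$$

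Then every estimator has error at least $\gamma$ with probability at least $1/2$ under some $\mathbb P_k$. For part (a), it suffices to treat the two terms separately.

*The sampling term.* Give the larger group precision matrix $\mathbf I_D$. Give the smaller group precision matrix $\mathbf I_D+h(\mathbf e_1\mathbf e_k^T+\mathbf e_k\mathbf e_1^T)$, where $2\le k\le p$ and $h=c(\log p/n_{\min})^{1/2}$.

For small $c$, these pairs belong to $\mathcal U$, and their targets are $h$ apart. Even if the bases are observed, the divergence from the model with $h=0$ is at most $2n_{\min}h^2$. Hence (S.7) holds for small $c$.

*The richness term.* Let $t_g=n_gN/\log p$, and define

$$J=\{j:\ t_X\pi_{X,j}\ge\nu\ \text{ or }\ t_Y\pi_{Y,j}\ge\nu\}.$$

By Assumptions 2 and 4, $J$ contains $\{1,\dots,p\}$. The definition of $K_g$ gives

$$|J|\le2K_{\max}/\nu,\qquad t_g\sum_{j\notin J}\pi_{g,j}\le K_g.\tag{S.8}$$

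Put $\delta=\sqrt R-1$. Under $\mathbb P_0$, let $\boldsymbol\zeta$ have precision matrix $\mathbf I_D$ in group $X$ and $\mathbf I_D+\delta\mathbf e_1\mathbf e_1^T$ in group $Y$. Under $\mathbb P_k$, replace $\boldsymbol\zeta$ in both groups by $\mathbf A_k\boldsymbol\zeta$, where

$$\mathbf A_k=\mathbf I_D+h\mathbf 1_J\mathbf e_k^T,\qquad0<h\le(1-R^{-1/4})\,|J|^{-1/2}.$$

The singular values of $\mathbf A_k$ lie in $[R^{-1/4},R^{1/4}]$. The original covariances have eigenvalues in $[R^{-1/2},1]$, so the new ones have eigenvalues in $[1/R,R]$.

Let $h'=h/(1+h)\ge h/2$. Since $1,k\in J$, we have $\mathbf A_k^{-1}=\mathbf I_D-h'\mathbf 1_J\mathbf e_k^T$, and the new precision matrices differ by

$$\delta\,\mathbf A_k^{-T}\mathbf e_1\mathbf e_1^T\mathbf A_k^{-1}=\delta(\mathbf e_1-h'\mathbf e_k)(\mathbf e_1-h'\mathbf e_k)^T.$$

This matrix has four nonzero entries, all in the leading block, and that block is $\mathbf\Delta_0$. Thus the hypotheses belong to $\mathcal U$, and their targets are at least $\delta h/2$ apart.

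It remains to bound the divergences. Condition on the original vector $\boldsymbol\zeta$ of one specimen, and let $\mathbf P$ be its composition under $\mathbb P_0$. Under $\mathbb P_k$, all taxa in $J$ are multiplied by the same factor $e^{h\zeta_k}$. Equivalently, the composition $\mathbf P^{(k)}$ is obtained by multiplying the components outside $J$ by $e^u$, where $u=-h\zeta_k$, and renormalizing.

Let $x=\sum_{j\notin J}P_j$ and $\psi(v)=\log(1-x+xe^v)$. Then $0\le\psi''(v)\le\psi'(v)\le xe^{|v|}$, so

$$\operatorname{KL}(\mathbf P^{(k)}\,\|\,\mathbf P)=u\psi'(u)-\psi(u)=\int_0^uv\psi''(v)\,dv\le\tfrac12xu^2e^{|u|}.$$

The divergence between the conditional count distributions is $N$ times this quantity. By the Cauchy–Schwarz inequality and Lemma A1, $E(P_j\zeta_k^2e^{|\zeta_k|})\le C\pi_j$. Marginalizing over $\boldsymbol\zeta$ cannot increase the divergence. Summing over specimens and using (S.8), we obtain

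$$\operatorname{KL}(\mathbb P_k\,\|\,\mathbb P_0)\le Ch^2\sum_gn_gN\sum_{j\notin J}\pi_{g,j}\le Ch^2K_{\max}\log p.$$

Take $h=cK_{\max}^{-1/2}$ with $c$ small. Then $h$ is admissible by (S.8), and (S.7) holds. This proves (a).

*The retained composition.* Use the same construction with $J=\{1,\dots,p\}$ and $h=(1-R^{-1/4})p^{-1/2}$. All retained taxa are multiplied by a common factor, so the retained compositions have the same law under $\mathbb P_2$ and $\mathbb P_3$. The two targets are at least $\delta h/2$ apart. Under one of the two hypotheses, any estimator therefore has error at least $\delta h/4$ with probability at least $1/2$. This proves (b). ∎
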